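# Self-training Needs Weight Normalization: Tight Sample Complexity in Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei, Zou, Chen and Gu proved that weight-normalized self-training turns a pseudolabeler with small constant error into an $\varepsilon$-optimal classifier from $\tilde O(d/\varepsilon^2)$ unlabeled examples. We show that the normalization cannot be removed, and we find the price of removing it up to constant factors. Take a Gaussian mixture with means $\pm\mu$, the logistic or exponential loss, and a unit-norm pseudolabeler with correlation $\gamma$ with $\mu$. Optimized over all adaptive schedules of step sizes and batch sizes, the sample complexity of plain self-training is
$$\Theta\Big(\frac d\varepsilon\,(\gamma^2\varepsilon)^{-3/(2\|\mu\|^2)}\Big)\ \text{ if }\|\mu\|<1,\qquad\qquad \Theta\Big(\frac d\varepsilon\,\gamma^{-3/\|\mu\|^2}\Big)\ \text{ if }\|\mu\|>1 .$$
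With normalization, the dependence on $\gamma$ is at most logarithmic. For small step sizes we find the tight rate for every bounded Gaussian scale mixture. This gives instances that meet all hypotheses of the theorem of Frei et al. and on which the exponent of $1/\varepsilon$ is arbitrarily large. We also show that their lower bound on the temperature cannot be dropped.

## 1 Introduction

Self-training improves a classifier by fitting it to its own predictions on unlabeled data (Lee, 2013). Frei et al. (2022) gave a finite-sample account of why this works. In a mixture of two rotationally symmetric distributions, gradient descent on pseudolabels takes any linear classifier with small constant error to within $\varepsilon$ of the Bayes error, using $\tilde O(d/\varepsilon^2)$ unlabeled examples.

Their algorithm normalizes the weights at every step, on the grounds that the loss could otherwise be minimized by scaling the weights up. This does not settle whether normalization is needed. In supervised logistic regression on separable data the norm also diverges, and the direction still converges (Soudry et al., 2018). Plain self-training, too, can reach the Bayes error. We determine how much data it takes.

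1. For Gaussian mixtures with $\|\mu\|\ne1$, we find the sample complexity under the best schedule of step sizes and batch sizes. It is polynomial in the inverse advantage of the pseudolabeler, whereas normalization makes it logarithmic. The exponent of $1/\varepsilon$ jumps from $5/2$ to $1$ as $\|\mu\|$ crosses $1$.
2. For step sizes below a constant, we find the sample complexity for every bounded Gaussian scale mixture. As a consequence, no bound of the form $\tilde O(d/\varepsilon^{\alpha})$ survives the removal of normalization from the theorem of Frei et al.
3. With normalization and temperature $\sigma\le1$, the sample complexity is $\tilde\Theta(d/(\sigma^3\varepsilon))$.

A heuristic explains these rates. Let $w$ be the norm of the iterate, $\theta$ its angle with $\mu$, and $p$ the one-dimensional noise density. For large $w$, the population loss is nearly proportional to $p(\|\mu\|\cos\theta)/w$. For Gaussian noise, the gradient flow of this function conserves $w^{-\|\mu\|^2}\cot\theta$, so the direction improves only as the norm grows. At norm $w$, only examples within distance $1/w$ of the decision boundary matter. The gradient is then a kernel estimate of a density derivative with bandwidth $1/w$, which costs a factor $w^3$ in samples, as in mode estimation (Parzen, 1962).

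Our proofs determine how far these two effects bind an arbitrary schedule. That includes schedules with batches of size one, or with steps so large that one example overwrites the iterate.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the tight bounds, and Section 4 applies them to the guarantee of Frei et al. Section 5 proves the lower bound and Section 6 concludes. The remaining proofs are in the appendices.

**Notation.** We write $\mathrm{err}(\beta)=\mathbb P(y\ne\mathrm{sgn}\langle\beta,x\rangle)$ and call $\mathrm{err}(\beta)-\mathrm{err}(\mu)$ the excess error. A failure probability $\delta\in(0,1)$ is fixed throughout. The positive constants $c,C$ may change from line to line. They depend only on $\delta$ and on the quantities $r$, $C_\ell$, $\sigma$ and the law of $S$ defined in Section 3. They never depend on $d$, $\gamma$, $\varepsilon$ or the schedule. The symbols $\asymp$, $O$, $\Omega$, $\Theta$ hide such constants, and a tilde also hides logarithms. Minimum and maximum are denoted by $\wedge$ and $\vee$.

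## 2 Related Work

Regularization is known to matter qualitatively in self-training. Kumar et al. (2020) show by example that gradual self-training can fail without it, even with infinite data. Oymak and Gulcu (2020) show that unregularized least-squares self-training stalls on a mixture without margin. They also analyze an averaging rule through the cotangent of the angle to $\mu$, and we use the same measure of progress.

The closest setting to ours is that of Wang and Wibisono (2023), who study unnormalized gradient descent on pseudolabels in a Gaussian model. They show that hard pseudolabels fail for the square loss, and they give convergence guarantees for other losses. They work with population gradients, so the sampling cost of a growing norm does not arise.

The guarantees of Chen et al. (2020) and Frei et al. (2022) control the norm by projection or normalization. Takahashi (2022) analyzes regularized self-training by the replica method, and Wu et al. (2026) study self-training in linear regression. Lederman et al. (2026) show that hard assignments freeze on reused data in very high dimension. That mechanism is absent here, since every batch is fresh.

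Ben Arous et al. (2021) prove sample lower bounds for online SGD on the sphere with small steps. We follow them in separating drift from martingale noise. To our knowledge, no earlier work gives tight sample bounds for unnormalized self-training, or lower bounds for it that hold for all schedules.

## 3 Plain Self-training Pays a Polynomial Price

We work with a subfamily of the mixtures of Frei et al. whose parameters do not depend on the dimension.

**Definition 3.1.** In a *scale mixture model*, $y$ is uniform on $\{\pm1\}$ and $x=y\mu+z$ with $z=Sz_0$. Here $z_0\sim N(0,I_d)$, the scalar $S$ lies in $[S_-,S_+]\subset(0,\infty)$ and has $\mathbb ES^2=1$, and $y,S,z_0$ are independent. We put $r=\|\mu\|>0$. The Gaussian mixture is the case $S\equiv1$.

Let $p$ be the density of a coordinate $z_1$ of $z$, and define
$$k(\tau)=-\frac{p'(\tau)}{\tau p(\tau)}=\mathbb E[S^{-2}\mid z_1=\tau],\qquad \kappa(\theta)=r^2k(r\cos\theta),\qquad \kappa_0=r^2k(0),\qquad\kappa_1=r^2k(r).$$
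Since $k'(\tau)=-\tau\,\mathrm{Var}(S^{-2}\mid z_1=\tau)$, the function $k$ is nonincreasing on $[0,\infty)$, and $0<\kappa_1\le\kappa(\theta)\le\kappa_0$. For Gaussian noise, $\kappa_0=\kappa_1=r^2$.

The Bayes classifier is $\mathrm{sgn}\langle\mu,x\rangle$. A vector at angle $\theta$ from $\mu$ has excess error
$$\int_{r\cos\theta}^{r}p(\tau)\,d\tau\asymp\theta^2.\tag{1}$$

**Definition 3.2.** A loss $\ell$ is *exponentially tailed* if $C_\ell^{-1}e^{-h}\le-\ell'(h)\le e^{-h}$ for all $h>0$.

The logistic and exponential losses qualify, and every such loss is well-behaved in the sense of Frei et al. Fix such a loss and a temperature $\sigma>0$, and let $\phi(h)=-\ell'(h/\sigma)/\sigma$.

> **Algorithm 1: Plain self-training.** The input is a unit vector $\beta_0$. For $t=0,1,\dots$:
> 1. Choose a step size $\eta_t\ge0$ and a batch size $B_t\ge1$, or stop.
> 2. Draw fresh unlabeled examples $x_1,\dots,x_{B_t}$ and set $\hat y_i=\mathrm{sgn}\langle\beta_t,x_i\rangle$.
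> 3. Set $\beta_{t+1}=\beta_t+\frac{\eta_t}{B_t}\sum_i\phi(|\langle\beta_t,x_i\rangle|)\,\hat y_ix_i$.

This is gradient descent on $\ell(\hat y\langle\beta,x\rangle/\sigma)$. *Normalized self-training*, the algorithm of Frei et al., projects the sum in step 3 orthogonally to $\beta_t$ and rescales $\beta_{t+1}$ to unit norm.

Let $\theta_t$ be the angle between $\beta_t$ and $\mu$. We assume $\gamma:=\cos\theta_0\in(0,1/2]$. The pseudolabeler $\beta_0$ then has error $1/2-\Theta(\gamma)$.

**Definition 3.3.** A *schedule with budget $n$* is any rule for step 1 such that $\sum_tB_t\le n$ almost surely. It may use all earlier batches, independent randomness, and the true distribution, including $\mu$.

**Theorem 3.4.** There are constants $c,C,\eta_0,\varepsilon_0>0$ for which the following holds. Let $\varepsilon\le\varepsilon_0$ and $d\ge C\gamma^{-2}\log^3(d/\varepsilon)$. Run Algorithm 1 with a schedule of budget $n$, and assume one of the following.

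- **(a)** $n\le c\,d\,\varepsilon^{-1}\gamma^{-3/\kappa_0}$.
- **(b)** $n\le c\,d\,\varepsilon^{-1-3/(2\kappa_1)}\gamma^{-3/\kappa_0}$, and either $\eta_t\le\eta_0$ for all $t$, or the noise is Gaussian and $r<1$.

Then, with probability at least $1-\delta$, every iterate has excess error greater than $\varepsilon$.

The next theorem gives matching upper bounds.

**Theorem 3.5.** Let $\varepsilon\le\varepsilon_0$ and $d\ge3\vee\gamma^{-2}$. In each case below, the last iterate of Algorithm 1 has excess error at most $\varepsilon$ with probability at least $1-\delta$.

- **(a)** For every scale mixture model, a deterministic schedule with $\eta_t=\eta_0$ achieves this with budget $C\,d\,\varepsilon^{-1-3/(2\kappa_1)}\gamma^{-3/\kappa_0}$.
- **(b)** For Gaussian noise with $r>1$, some schedule achieves this with budget $C\,d\,\varepsilon^{-1}\gamma^{-3/r^2}$.

For the Gaussian mixture, the two theorems give the following sample complexities up to constants.

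| | $r<1$ | $r>1$ |
|---|---|---|
| step sizes at most $\eta_0$ | $d\varepsilon^{-1}(\gamma^2\varepsilon)^{-3/(2r^2)}$ | $d\varepsilon^{-1}(\gamma^2\varepsilon)^{-3/(2r^2)}$ |
| all schedules | $d\varepsilon^{-1}(\gamma^2\varepsilon)^{-3/(2r^2)}$ | $d\varepsilon^{-1}\gamma^{-3/r^2}$ |

The transition has a geometric cause. For $r<1$, the expected update always lengthens the component of $\beta_t$ orthogonal to $\mu$. For $r>1$, it eventually points against that component, and one large step can cancel it. The schedule in Theorem 3.5(b) tunes this step using the current angle, as Definition 3.3 permits.

Theorem 3.4 also limits how far labels can be saved. The sample mean of $yx$ over $n_{\rm lab}$ labeled examples has $\gamma\asymp\sqrt{n_{\rm lab}/d}$ when $C\log^3(d/\varepsilon)\le n_{\rm lab}\le cd$. Started from its direction, Algorithm 1 needs $\Omega\big(d\varepsilon^{-1}(d/n_{\rm lab})^{3/(2\kappa_0)}\big)$ unlabeled examples.

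## 4 Normalization and Temperature in the Weak-to-Strong Guarantee

The main theorem of Frei et al. assumes that the noise is isotropic, rotationally symmetric and unimodal. It also assumes that, for constants $K,U,U',R$:

- one-dimensional marginals have tails at most $e^{-\tau/K}$ and density at most $U$;
- two-dimensional marginals have density at least $1/U'$ on the disc of radius $R$;
- $\|\mu\|=\Theta(1)$, $\sigma\ge R\vee\|\mu\|$, and $\mathrm{err}(\beta_0)\le R^2/(72C_\ell U')$.

It concludes that normalized self-training with step size $\tilde\Theta(\varepsilon/d)$ needs only $\tilde O(d/\varepsilon^2)$ examples. Without normalization, no exponent can replace the $2$.

**Corollary 4.1.** For every $\alpha>0$ there are a law of $S$ and values of $r$ and $\sigma$, independent of $d$ and $\varepsilon$, such that all the hypotheses above hold with $\gamma=1/2$ and the following is true. For $\varepsilon\le\varepsilon_0$ and $d\ge C\log^3(d/\varepsilon)$, Algorithm 1 with step sizes at most $\eta_0$ and arbitrary batch sizes needs $\Omega(d/\varepsilon^{\alpha})$ examples to reach excess error $\varepsilon$.

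Our method also shows that the temperature must be bounded below.

**Theorem 4.2.** Let $w=1\vee\sigma^{-1}$, $\varepsilon\le\varepsilon_0$ and $d\ge C\gamma^{-2}\log^3(dw/\varepsilon)$. For normalized self-training, each of the following holds with probability at least $1-\delta$. The constants depend on $\sigma$ only through $\sigma\vee1$.

- **(a)** Under any schedule with budget $c\,dw^3/\varepsilon$, every iterate has excess error greater than $\varepsilon$.
- **(b)** A constant step size and batch size reach excess error $\varepsilon$ with budget $C\,dw^3\varepsilon^{-1}\log(1/(\gamma\varepsilon))$.

Part (b) is routine. We include it as the baseline for Theorem 3.4.

## 5 Proof of Main Results

We decompose one step and state five lemmas about it, proved in Appendix A. We then show that accuracy forces the norm to grow (Proposition 5.6) and that a large norm makes progress expensive (Proposition 5.7).

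### 5.1 One step

Fix a step, drop the index $t$, and mark the next iterate with $+$. Steps with $\eta=0$ change nothing, and we ignore them. Almost surely $\theta\in(0,\pi)$. Let $w=\|\beta\|$ and $v=\beta/w$, and let $u\perp v$ be the unit vector with $\mu=r(\cos\theta\,v+\sin\theta\,u)$. Define
$$h_i=|\langle\beta,x_i\rangle|,\qquad q_i=\frac{h_i}w,\qquad\omega_i=\frac{\eta\,\phi(h_i)}{Bw},$$
$$a=\sum_i\omega_iq_i,\qquad a'=\sum_i\omega_iq_i^2,\qquad\nu^2=\sum_i\omega_i^2 .$$
The update reads
$$\beta^+/w=\rho\,v+\psi\,u+\xi,\qquad\rho=1+a,\qquad\psi=\sum_i\omega_i\hat y_i\langle x_i,u\rangle,\qquad\xi\perp u,v.\tag{2}$$
In particular $w^+\ge(1+a)w$, so the norms are nondecreasing and at least $1$.

Normalized self-training at temperature $\sigma/w$ and step size $\eta/w^2$ changes direction according to (2) with $\rho=1$ and $w\ge1$ held fixed. Lemmas 5.1–5.4 and Proposition 5.7 cover both algorithms.

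Let $\mathcal F$ be the history before the batch is drawn, including $\eta$ and $B$. Let $\mathcal G$ add the confidences $h_1,\dots,h_B$. The key point is that $a$ is known given $\mathcal G$, and that it bounds the conditional drift at every batch size.

**Lemma 5.1.** We have $\psi=m\sin\theta\cos\theta+\zeta$, where $m$ is $\mathcal G$-measurable and the following hold.

1. $c\sum_i\omega_iq_i\mathbf 1(q_i\le1)\le m\le\kappa_0a$ and $|m-\kappa(\theta)a|\le Ca'$.
2. Given $\mathcal G$, the variable $\zeta$ has mean zero and $\mathbb E[e^{\lambda\zeta}\mid\mathcal G]\le e^{C\lambda^2\nu^2}$. Also $S_-^2\nu^2Z\le\|\xi\|^2\le S_+^2\nu^2Z$, where $Z\sim\chi^2_{d-2}$ given $\mathcal G$.
3. Given $\mathcal F$, the $h_i$ are i.i.d. Their density is at most $Cw^{-1}e^{-ch^2/w^2}$, and is at least $c/w$ on $(0,w]$. Moreover $a\le C\eta/w^2$ and
$$\mathbb E[a\mid\mathcal F]\asymp\frac\eta{w^3},\qquad\mathbb E[a'\mid\mathcal F]\asymp\frac\eta{w^4},\qquad\mathbb E[\nu^2\mid\mathcal F]\asymp\frac{\eta^2}{Bw^3}.$$

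Put $\bar g=m/\rho$. For $\theta<\pi/2$, also put
$$L=\log\cot\theta,\qquad\tilde g=\frac{\zeta}{\rho\sin\theta\cos\theta},\qquad N=\frac{\|\xi\|}{\rho\sin\theta},\qquad X=\frac{\sqrt d\,\nu}{\rho\sin\theta}.$$
Thus $N$ is the relative size of the noise, and $X$ is a $\mathcal G$-measurable proxy for it.

By (2), the component of $\beta^+/w$ along $\mu$ is $\rho\cos\theta+\psi\sin\theta$. The rest has squared length $(\rho\sin\theta-\psi\cos\theta)^2+\|\xi\|^2$. Hence
$$L^+=L+F(\bar g+\tilde g,N),\qquad F(g,N)=\log\frac{1+g\sin^2\theta}{\sqrt{(1-g\cos^2\theta)^2+N^2}},$$
where the logarithm of a nonpositive number is $-\infty$.

Call $G:\mathbb R\to\mathbb R$ a *potential* if $c\le G'\le C$ and $|G''|\le C$. Write $\Gamma(g,N)=G(L+F(g,N))-G(L)$ for its increment.

**Lemma 5.2.** Fix a potential and $c_0>0$. There are constants $c_*,c_1>0$ with the following property. Suppose $0\le g_0\le\kappa_0$ and $1-g_0\cos^2\theta\ge c_0$, and let $D=\partial_g\Gamma(g_0,0)$. Then $|D|\le C$ and $0\le\Gamma(g_0,0)\le C$. If $N\ge S_-X/2$ and $|g_1|\le c_*X$, then
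$$\Gamma(g_0+g_1,N)\le\Gamma(g_0,0)+Dg_1\mathbf 1(X\le1)-c_1(X^2\wedge1).\tag{3}$$
If $|g_1|\le c_*$, then
$$\Gamma(g_0+g_1,N)\ge\Gamma(g_0,0)+Dg_1-C(g_1^2+N^2).\tag{4}$$

The next lemma says that lucky fluctuations toward $\mu$ are outweighed by the noise in the other $d-2$ directions. Put $\Lambda=\log(3n)$ and $\gamma'=\gamma/(2+\kappa_0)$.

**Lemma 5.3.** Fix constants $c_*,c_1>0$, and $\mathcal G_t$-measurable variables $D_t$ bounded by a constant. Suppose $d\ge C\gamma^{-2}\Lambda^3$. With probability at least $1-\delta/8$, every step satisfies
$$\tfrac12S_-\sqrt d\,\nu\le\|\xi\|\le2S_+\sqrt d\,\nu,\qquad|\zeta|\le\gamma'\|\xi\|,\qquad|\tilde g|\le c_*X\ \text{ if }\cos\theta\ge\gamma',\tag{5}$$
$$a^2\le C\nu^2(\Lambda^3+B/w^3),\tag{6}$$
and all $s<t$ satisfy
$$\sum_{j=s}^{t-1}\mathbf 1(\cos\theta_j\ge\gamma',\,X_j\le1)\Big(D_j\tilde g_j-\frac{c_1}2X_j^2\Big)\le1.\tag{7}$$

On this event, (2) and (5) give
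$$\cos\theta^+=\frac{(\rho+m\sin^2\theta)\cos\theta+\zeta\sin\theta}{\sqrt{\rho^2+\psi^2+\|\xi\|^2}}\le(1+\bar g)(\cos\theta\vee0)+\gamma'.\tag{8}$$

The factor $w^3$ comes from the following inequality. Its uniformity in $A$ lets us handle unbounded step sizes.

**Lemma 5.4.** There is $b_0>0$ such that the following holds for all $w\ge1$, $A\ge0$ and $b\in[0,b_0]$. If $h$ has the law in Lemma 5.1(3) and $Y=A\phi(h)$, then
$$\mathbb E\exp(bYh/w-Y^2)\le1+Cb^2/w^3 .$$

For small steps we use the function $G_*$ defined by $G_*(0)=0$ and $G_*'(\log\cot\theta)=1/\kappa(\theta)$.

**Lemma 5.5.** The function $G_*$ is a potential, and for $\vartheta\in(0,\pi/4]$,
$$\exp\big(G_*(\log\cot\vartheta)-G_*(L_0)\big)\asymp\gamma^{-1/\kappa_0}\vartheta^{-1/\kappa_1}.\tag{9}$$
There is $\eta_0>0$ such that Algorithm 1 with step sizes at most $\eta_0$ satisfies $a\le1\wedge(2\kappa_0)^{-1}$ and, for $G=G_*$,
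$$\Gamma(\bar g,0)=a+O(a'+a^2),\qquad\mathbb E\sum_t(a_t'+a_t^2)\le C.\tag{10}$$

### 5.2 Accuracy forces the norm to grow

**Proposition 5.6.** Run Algorithm 1 with budget $n$, and let $d\ge C\gamma^{-2}\Lambda^3$. Each of the following holds with probability at least $1-\delta/2$, simultaneously for all $t$ with $\theta_{t+1}\le\pi/4$.

- **(a)** $w_t\ge(c/\gamma)^{1/\kappa_0}$.
- **(b)** $w_t\ge c\,\gamma^{-1/\kappa_0}\theta_{t+1}^{-1/\kappa_1}$, provided all step sizes are at most $\eta_0$, or the noise is Gaussian and $r<1$.

*Proof.* Fix a potential $G$ and a constant $c_0$. Note that $\bar g\le\kappa_0a/(1+a)\le\kappa_0$. Let $D_j$ be given by Lemma 5.2 with $g_0=\bar g_j$ when that lemma applies, and let $D_j=0$ otherwise. Work on the event of Lemma 5.3.

Consider any $t$ such that $\cos\theta_{t+1}>\gamma$ and
$$1-\bar g_j\cos^2\theta_j\ge c_0\quad\text{for all }j\le t\text{ with }\cos\theta_j>0.\tag{11}$$
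Let $s\le t$ be the last index with $\cos\theta_s\le\gamma$. Since $\cos\theta_{s+1}>\gamma$, inequality (8) forces $\cos\theta_s>\gamma'$. So $\cos\theta_j\ge\gamma'$ for $s\le j\le t$. Sum (3) over these steps, apply (7), and bound $\Gamma_t(\bar g_t,0)$ by $C$. This gives
$$G(L_{t+1})\le G(L_0)+\sum_{j=s}^{t-1}\Gamma_j(\bar g_j,0)+C.\tag{12}$$

*Arbitrary steps.* Take $G(L)=L$, and suppose $\kappa_0\cos^2\theta_j\le1-c_0$ at the steps listed in (11). Then (11) holds. Let $\tilde a=a/(1+a)$. We have $\tilde a\le\log(1+a)$, and convexity in $\lambda$ gives $-\log(1-\lambda\tilde a)\le\lambda\log(1+a)$ for $\lambda\in[0,1]$. Therefore
$$\Gamma(\bar g,0)\le\log(1+\kappa_0\tilde a\sin^2\theta)-\log(1-\kappa_0\tilde a\cos^2\theta)\le\kappa_0\log(1+a).$$
Since $\prod_{j<t}(1+a_j)\le w_t$, inequality (12) becomes
$$\cot\theta_{t+1}\le C\gamma\,w_t^{\kappa_0}.\tag{13}$$
For Gaussian noise with $r<1$, the supposition always holds with $c_0=1-r^2$, and (13) gives (b).

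For (a), take $c_0=1/2$ and $b=\frac12\wedge(2\kappa_0)^{-1/2}$. If $\gamma>b$, the claim follows from $w_t\ge1$. Otherwise let $t'+1\le t+1$ be the first index with $\cos\theta_{t'+1}>b$. Then (13) applies at $t'$ and gives $b\le C\gamma w_{t'}^{\kappa_0}\le C\gamma w_t^{\kappa_0}$.

*Small steps.* Take $G=G_*$. By Lemma 5.5, (11) holds with $c_0=1/2$. By (10) and Markov's inequality, $\sum_j(a_j'+a_j^2)\le C$ with probability at least $1-\delta/8$. The sum in (12) is then at most $\sum_{j<t}\log(1+a_j)+C\le\log w_t+C$. Now (9) gives (b). ∎

### 5.3 A large norm makes progress expensive

**Proposition 5.7.** Let $\vartheta\in(0,\pi/4]$ and $W\ge1$. Run either algorithm with budget $n\le c\,dW^3/\vartheta^2$, and let $d\ge C\gamma^{-2}\Lambda^3$. With probability at least $1-\delta/2$, there is no pair $s<t$ such that
$$\theta_s>\vartheta,\qquad\theta_t\le\vartheta/100,\qquad w_j\ge W\ \text{ for all }s\le j<t .$$

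*Proof.* Take $c_*\le1$ and $c_1$ from Lemma 5.2 with $G(L)=L$ and $g_0=0$, so that $D=1$. Work on the event of Lemma 5.3 with $c_*/2$ in place of $c_*$. Define
$$Q_j=\kappa_0a_j-\frac{c_1d\,\nu_j^2}{8\vartheta^2},\qquad f_j=Q_j\vee(-c_1/2).$$

*Step 1: sums of the $f_j$ are bounded.* Let $\lambda=c_2d$ for a small constant $c_2$. At each step, $\lambda Q=\sum_i(bY_iq_i-Y_i^2)$, where
$$Y_i=\frac{\omega_i}\vartheta\sqrt{\lambda c_1d/8},\qquad b=\kappa_0\vartheta\sqrt{8\lambda/(c_1d)}\le b_0 .$$
Each $Y_i$ is the same $\mathcal F$-measurable multiple of $\phi(h_i)$. So when $w_j\ge W$, Lemma 5.4 gives
$$\mathbb E[e^{\lambda f_j}\mid\mathcal F_j]\le\mathbb E[e^{\lambda Q_j}\mid\mathcal F_j]+e^{-\lambda c_1/2}\le\Big(1+\frac1n\Big)e^{\lambda\Delta_j},\qquad\Delta_j=\frac{C\vartheta^2B_j}{dW^3}.$$
There are at most $n$ steps. By Markov's inequality, the sum of $\mathbf 1(w_j\ge W)(f_j-\Delta_j)$ over a fixed interval exceeds $1$ with probability at most $e^{1-\lambda}$. The budget ensures $\sum_j\Delta_j\le1$. A union bound over at most $n^2$ intervals shows that, with probability at least $1-\delta/8$,
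$$\sum_{j\in I}\mathbf 1(w_j\ge W)f_j\le2\quad\text{for every interval }I.\tag{14}$$

Suppose now that a pair $s<t$ as in the statement exists. We may take $s$ to be the last index before $t$ with $\theta_s>\vartheta$.

*Step 2: step $s$ cannot jump far.* By (8), $\theta_s<\pi/2$. The iterate $\beta_{s+1}$ lies in the span of $v$ and $\psi u+\xi$. The squared distance from $\mu/r$ to this span is $\sin^2\theta_s\,\|\xi\|^2/(\psi^2+\|\xi\|^2)$. Using (5), (6) and the budget,
$$\frac1{\sin^2\theta_{s+1}}\le\frac{1+2\zeta^2/\|\xi\|^2}{\sin^2\theta_s}+\frac{2m^2}{\|\xi\|^2}\le\frac2{\sin^2\vartheta}+\frac{C(\Lambda^3+n/W^3)}d\le\frac4{\sin^2\vartheta}.$$
Thus $\cot\theta_{s+1}\le3/\vartheta$.

*Step 3: the later steps gain little.* For $s<j<t$ we have $\theta_j\le\vartheta$. By (6),
$$\frac a\rho\le C\vartheta\sqrt{\frac{\Lambda^3+n/W^3}d}\;X\le\frac{c_*X}{2(1+\kappa_0)}.$$
Hence $|\bar g+\tilde g|\le c_*X$. Applying (3) with $g_0=0$ and $g_1=\bar g+\tilde g$ gives
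$$L^+-L\le\mathbf 1(X\le1)\Big(\tilde g-\frac{c_1}2X^2\Big)+\Big[\kappa_0a\,\mathbf 1(X\le1)-\frac{c_1}2(X^2\wedge1)\Big].$$
If $X>1$, the square bracket equals $-c_1/2$. If $X\le1$, then $a/\rho\le1/2$, so $\rho\le2$ and $X^2\ge d\nu^2/(4\vartheta^2)$. In both cases the square bracket is at most $f_j$.

By (7) and (14), $L_t-L_{s+1}\le3$. So $\cot\theta_t\le3e^3/\vartheta<61/\vartheta$, which contradicts $\theta_t\le\vartheta/100$. ∎

### 5.4 Proof of Theorem 3.4

By (1), excess error at most $\varepsilon$ implies an angle of at most $\vartheta/100$, where $\vartheta=C\sqrt\varepsilon$. For small $\varepsilon_0$ we have $\vartheta\le\pi/4<\theta_0$. Let
$$W=1\vee(c/\gamma)^{1/\kappa_0}\ \text{ in case (a)},\qquad W=1\vee c\,\gamma^{-1/\kappa_0}\vartheta^{-1/\kappa_1}\ \text{ in case (b)},$$
with $c$ from Proposition 5.6. If the constant in the theorem is small enough, the budget meets the hypothesis of Proposition 5.7. Since $\gamma^{-2}\le d$, we have $\Lambda\le C\log(d/\varepsilon)$. So both propositions apply, and both conclusions hold with probability at least $1-\delta$.

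Suppose $\theta_t\le\vartheta/100$ for some $t$, and let $s<t$ be the last index with $\theta_s>\vartheta$. Proposition 5.6 gives $w_s\ge W$. Norms never decrease, so $w_j\ge W$ for all $j\ge s$. This contradicts Proposition 5.7. ∎

**Remark 5.8.** The proof of Proposition 5.6(a) uses only that the weights $\omega_i$ are nonnegative and $\mathcal G$-measurable. It therefore also covers entropy minimization and confidence thresholds, and its constants do not depend on $\sigma$. Proposition 5.7 involves only steps with $w_j\ge W$, so it can be applied to $\beta_t/\sigma$ at temperature $1$. This gives the lower bound $c\,d\varepsilon^{-1}\sigma^{-3}\gamma^{-3/\kappa_0}$ uniformly over $\sigma\le c\gamma^{-1/\kappa_0}$. A higher temperature can thus replace normalization only if it is polynomially large in $1/\gamma$.

## 6 Conclusion

Weight normalization is essential to the guarantee of Frei et al. Without it, self-training becomes more accurate by becoming more confident, and its sample cost grows as the cube of that confidence. The resulting exponents are set by the noise density at the origin and at distance $\|\mu\|$.

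For unrestricted step sizes, we have not determined the exponent of $\varepsilon$ for the Gaussian mixture at $\|\mu\|=1$, or for non-Gaussian noise. Our lower bounds also do not cover momentum, or step sizes chosen after seeing the current batch.

## Appendix A: Proofs from Section 5

### A.1 Proof of Lemma 5.1

Let $\tau=r\cos\theta$. The vector $y_ix_i$ has the law of $\mu+z$. Hence $\langle v,y_ix_i\rangle$ has density $p(\cdot-\tau)$, absolute value $q_i$, and sign $\hat y_iy_i$. Since $(\log p)'(s)=-s\,k(s)$,
$$\mathbb E[\hat y_iy_i\mid\mathcal G]=\frac{p(q_i-\tau)-p(q_i+\tau)}{p(q_i-\tau)+p(q_i+\tau)}=\tanh(\tau q_i\bar k_i),$$
where $\bar k_i$ is a weighted average of $k$ over the interval from $\big|q_i-|\tau|\big|$ to $q_i+|\tau|$.

Given $\mathcal G$, the signs $\hat y_iy_i$ and the scales $S_i$, the noise components orthogonal to $v$ are independent centered Gaussians with variances $S_i^2$. Thus $\mathbb E[\psi\mid\mathcal G]=m\sin\theta\cos\theta$, where
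$$m=r^2\sum_i\omega_i\frac{\tanh(\tau q_i\bar k_i)}\tau .$$
If $\tau=0$, we set $m=\kappa_0a$.

The first claim of part 1 follows from $S_+^{-2}\le\bar k_i\le k(0)$ and $|\tau|\le r$. The function $k$ is bounded, and is Lipschitz on $[0,r+1]$, so $|\bar k_i-k(\tau)|\le Cq_i$. Together with $|\tanh s-s|\le s^2$, this gives the second claim.

The variable $\zeta$ is the sum of $r\sin\theta\sum_i\omega_i(\hat y_iy_i-\mathbb E[\hat y_iy_i\mid\mathcal G])$ and a conditionally centered Gaussian of variance $\sum_i\omega_i^2S_i^2\le S_+^2\nu^2$. The signs are independent given $\mathcal G$, so Hoeffding's lemma bounds the moment generating function. Likewise, $\xi$ is conditionally Gaussian in $d-2$ dimensions, with variance $\sum_i\omega_i^2S_i^2$ per coordinate. This proves part 2.

The density of $h_i$ is $w^{-1}[p(h/w-\tau)+p(h/w+\tau)]$, which satisfies the stated bounds. Since $w\ge1$ and $\phi(h)\asymp e^{-h/\sigma}$, each of $\mathbb E[\phi(h)h]$, $\mathbb E[\phi(h)h^2]$ and $\mathbb E[\phi(h)^2]$ is of order $1/w$. Also $\phi(h)h\le C$. Part 3 follows. ∎

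### A.2 Proof of Lemma 5.2

If $|g-g_0|\le c_*$ and $c_*$ is small, then $1-g\cos^2\theta\in[c_0/2,2]$ and $1+g\sin^2\theta\in[1/2,2+\kappa_0]$. On this range, $\Gamma(\cdot,0)$ and its first two derivatives are bounded. Also $\Gamma(g_0,0)\ge0$, because $g_0\ge0$. On the same range,
$$F(g,N)=F(g,0)-\tfrac12\log\Big(1+\frac{N^2}{(1-g\cos^2\theta)^2}\Big),$$
so $-CN^2\le\Gamma(g,N)-\Gamma(g,0)\le-c(N^2\wedge1)$. Taylor's theorem now gives (4). It also gives (3) for $X\le1$, since the remainder $Cg_1^2\le Cc_*^2X^2$ is absorbed when $c_*$ is small.

Now let $X>1$. Put $b=S_-/2$ and $A=1-g_0\cos^2\theta\in(0,1]$. The numerator in $F(g_0+g_1,N)$ is at most $(1+g_0\sin^2\theta)(1+c_*X)$. Since $|g_1|\le c_*N/b$, the denominator is at least
$$\sqrt{A^2+N^2}-|g_1|\ge(1-c_*/b)\,A\sqrt{1+b^2X^2}.$$
Therefore
$$e^{F(g_0+g_1,N)-F(g_0,0)}\le\frac{(1+b^2)^{-1/2}+c_*/b}{1-c_*/b}.$$
For small $c_*$ this is a constant below $1$. Since $G'\ge c$, (3) follows. ∎

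### A.3 Proof of Lemma 5.3

There are at most $n$ steps. By Lemma 5.1(2) and a union bound, with probability at least $1-\delta/24$ every step satisfies the stated bounds on $\|\xi\|$ and $|\zeta|\le C\sqrt\Lambda\,\nu$. As $d\gamma^2\ge C\Lambda$, these imply (5).

For (6), condition on $\mathcal F$. Write $a/\nu=H/(w\sqrt V)$, where $H=\sum_i\phi(h_i)h_i$ and $V=\sum_i\phi(h_i)^2$. Let $C_1$ be a large constant. In each case below, the constants can be chosen so that the failure probability is at most $\delta/(24n)$.

- *Case $B\ge C_1w\Lambda$.* Both $H$ and $V$ are sums of bounded nonnegative i.i.d. variables, with means of order $B/w$. Chernoff bounds give $H\le CB/w$ and $V\ge cB/w$. Thus $a^2\le C\nu^2B/w^3$.
- *Case $B<C_1w\Lambda$.* The tail bound in Lemma 5.1(3) gives $\max_iq_i\le C\sqrt\Lambda$. Given $h_i$, the number of other $h_j$ within distance $1$ of it is binomial with mean $O(\Lambda)$. By a Chernoff bound and a union bound over $i$, every unit interval contains at most $C\Lambda$ of the $h_j$. Summing a geometric series gives $\sum_i\phi(h_i)\le C\Lambda\,\phi(\min_ih_i)$, so $\sum_i\omega_i\le C\Lambda\nu$. Thus $a\le C\Lambda^{3/2}\nu$.

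For (7), note that $\mathbb E[e^{\lambda D\tilde g}\mid\mathcal G]\le\exp(C\lambda^2X^2/(d\gamma^2))$ whenever $\cos\theta\ge\gamma'$. Take $\lambda=cd\gamma^2$ with $c$ small. The exponential of $\lambda$ times the sum in (7) then has mean at most $1$. By Markov's inequality and a union bound, (7) fails with probability at most $n^2e^{-\lambda}\le\delta/24$. ∎

### A.4 Proof of Lemma 5.4

Let $q=h/w$. From $e^s\le1+se^s$ and $bqY\le(b^2q^2+Y^2)/2$ we get
$$e^{bqY-Y^2}\le e^{-Y^2}+bq\,e^{b^2q^2/2}\,Ye^{-Y^2/2}.$$
For small $b_0$, the density of $h$ times $qe^{b^2q^2/2}$ is at most $Cw^{-1}(q\wedge1)$. Hence
$$\mathbb Ee^{bqY-Y^2}\le1-\mathbb E[1-e^{-Y^2}]+\frac{Cb}w\,J,\qquad J=\int_0^\infty\Big(\frac hw\wedge1\Big)Ye^{-Y^2/2}\,dh .$$

If $A\le1$, then $J\le CA/w$. The event $h\le1$ gives $\mathbb E[1-e^{-Y^2}]\ge cA^2/w$. The claim follows from $CbA/w^2-cA^2/w\le C'b^2/w^3$.

If $A>1$, write $A=e^{h_0/\sigma}$, so that $Y\asymp e^{(h_0-h)/\sigma}$. Then $Ye^{-Y^2/2}\le C(Y\wedge Y^{-1})\le Ce^{-|h-h_0|/\sigma}$. With $P=1\wedge\frac{h_0+1}w$, this gives $J\le CP$. Also $\mathbb E[1-e^{-Y^2}]\ge c\,\mathbb P(h\le h_0+1)\ge cP$. For small $b_0$, the expectation is therefore at most $1$. ∎

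### A.5 Proof of Lemma 5.5

We have $1/\kappa_0\le G_*'\le1/\kappa_1$. The derivative $d\cos\theta/dL=\cos\theta\sin^2\theta$ is bounded and $k$ is Lipschitz on $[0,r]$, so $G_*''$ is bounded. Moreover $|\kappa(\theta)-\kappa_0|\le Ce^{L}$ and $|\kappa(\theta)-\kappa_1|\le Ce^{-L}$. Hence $G_*(L)=L/\kappa_0+O(1)$ for $L\le0$, and $G_*(L)=L/\kappa_1+O(1)$ for $L\ge0$. This proves (9).

The bound on $a$ follows from $a\le C\eta_0/w^2$. Next, $F(\bar g,0)=\bar g+O(\bar g^2)$, and Lemma 5.1(1) gives $\bar g=\kappa(\theta)a+O(a'+a^2)$. These imply the first part of (10).

By Lemma 5.1(3), $\mathbb E[a'+a^2\mid\mathcal F]\le C\,\mathbb E[a/w\mid\mathcal F]$. Since $w^+\ge(1+a)w$ and $a\le1$, we have $a/w\le2(1/w-1/w^+)$. The sum over steps telescopes to at most $2$. ∎

## Appendix B: Proofs from Section 3

### B.1 Proof of Theorem 3.5(a)

Let $W=\gamma^{-1/\kappa_0}\varepsilon^{-1/(2\kappa_1)}$. For large constants $C_1,C_2$, run $T=\lceil C_1W^3\rceil$ steps with
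$$\eta_t=\eta_0,\qquad B_t=\Big\lceil\frac{C_2d}\varepsilon\sqrt{\frac T{t+1}}\Big\rceil .$$
The budget is $O(dT/\varepsilon)$, as required.

*The norm.* Since $a\le1$, Lemma 5.1(3) gives
$$\mathbb E[w_{t+1}^{-3}\mid\mathcal F_t]\le w_t^{-3}\,\mathbb E[1-a_t/2\mid\mathcal F_t]\le w_t^{-3}-cw_t^{-6}.$$
By Jensen's inequality and induction, $\mathbb Ew_t^{-3}\le1/(1+ct)$.

In the other direction, (2), Lemma 5.1 and $B_t\ge d$ give $\mathbb E[w_{t+1}^2\mid\mathcal F_t]\le w_t^2+C/w_t$. Since $\mathbb Ew_t^{-1}\le(1+ct)^{-1/3}$, we get $\mathbb Ew_T^2\le CT^{2/3}$. By Markov's inequality and (10), with probability at least $1-\delta/2$,
$$w_T\asymp T^{1/3},\qquad\sum_t(a_t'+a_t^2)\le C.\tag{15}$$
The constants here do not depend on $C_1$ or $C_2$.

*The noise.* By Lemma 5.1(3),
$$\mathbb E\sum_td\nu_t^2\le\sum_{t<T}\frac{Cd}{B_t(t+1)}\le\frac{C\varepsilon}{C_2}.$$
Let $\vartheta=c\sqrt\varepsilon$ with $c$ small. Call step $t$ *regular* if $\theta_t\ge\vartheta$ and $\cos\theta_t\ge\gamma/2$. Since $d\gamma^2\ge1$, a regular step has $\mathbb E[\tilde g^2+N^2\mid\mathcal G]\le Cd\nu^2/\varepsilon$.

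Take $D_t$ from Lemma 5.2 with $G=G_*$ and $g_0=\bar g_t$, and fix a small constant $\iota\le c_*$. For large $C_2$, the inequalities of Markov and Doob show that the following hold with probability at least $1-\delta/2$:

- the sum of $\tilde g_t^2+N_t^2$ over all regular steps is at most $\iota^2$;
- the sum of $D_t\tilde g_t$ over the regular steps of any interval is at most $\iota$ in absolute value;
- $|\zeta_t|+\|\xi_t\|\le\vartheta$ for all $t$.

*The angle.* If steps $s,\dots,t-1$ are regular, then (4) gives
$$G_*(L_t)-G_*(L_s)\ge\sum_{j=s}^{t-1}\Gamma_j(\bar g_j,0)-C\iota.\tag{16}$$
The sum is nonnegative. So for small $\iota$ we have $\cot\theta_t\ge\frac12\cot\theta_s$, and hence $\cos\theta_t\ge\frac12\cos\theta_s$. A run of regular steps that starts with $\cos\theta_s\ge\gamma$ can therefore end only at time $T$ or at an angle below $\vartheta$.

Suppose $\theta_t\ge\vartheta$ for all $t\le T$. Then all steps are regular. By (2), $\log(w^+/w)\le a+C(a^2+\tilde g^2+N^2)$. Combining this with (10), (15) and (16),
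$$G_*(\log\cot\vartheta)-G_*(L_0)\ge\log w_T-C\ge\tfrac13\log T-C .$$
By (9), this means $T\le CW^3$, which is false for large $C_1$.

So there is a last index $s\le T$ with $\theta_s<\vartheta$. If $s<T$, then $\theta_{s+1}\le\theta_s+|\psi_s|+\|\xi_s\|\le3\vartheta$. All later steps are then regular, so $\tan\theta_T\le2\tan3\vartheta$. In either case $\theta_T=O(\vartheta)$, and (1) completes the proof. ∎

### B.2 Proof of Theorem 3.5(b)

First run the schedule of part (a) with failure probability $\delta/2$ and a small constant accuracy $\varepsilon_1$. By (1) and (15), the resulting iterate has
$$\theta\le C\sqrt{\varepsilon_1},\qquad w\asymp\gamma^{-1/r^2}\varepsilon_1^{-1/(2r^2)}.$$
If these bounds fail, stop. Otherwise take one more step. The expectations below are conditional on the current iterate.

By Lemma 5.1, $\mathbb Em=(r^2+O(1/w))\,\mathbb Ea$. Since $r>1$, a small enough $\varepsilon_1$ ensures $\cos^2\theta\;\mathbb Em\ge(1+c)\,\mathbb Ea$. Both expectations are proportional to $\eta$. So there is a step size with
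$$1+\mathbb Ea-\cos^2\theta\;\mathbb Em=0 .$$
It satisfies $\mathbb Ea\le1/c$, and hence $\eta\le Cw^3$. By (2), the vector $\mathbb E\beta^+/w$ is then a positive multiple of $\mu$ of length at least $1$. Moreover,
$$\frac{\mathbb E\|\beta^+-\mathbb E\beta^+\|^2}{w^2}\le\frac{\eta^2}{Bw^2}\,\mathbb E\big[\phi(h)^2(h^2/w^2+r^2+d)\big]\le\frac{Cdw^3}B .$$
Take $B=\lceil C'd\varepsilon^{-1}\gamma^{-3/r^2}\rceil$ with $C'$ large. Chebyshev's inequality and (1) give excess error at most $\varepsilon$ with conditional probability at least $1-\delta/2$. ∎

## Appendix C: Proofs from Section 4

### C.1 Proof of Corollary 4.1

Let $M$ be large. Let $S=M$ with probability $1/(2M^2)$, and $S=S_-$ otherwise, where $S_-^2=1/(2-M^{-2})\in[1/2,1]$. Then $\mathbb ES^2=1$. Put $r=\sigma=\sqrt M$.

The noise is isotropic, rotationally symmetric and unimodal. Its one-dimensional marginal has a positive density bounded by $U=1$ and Gaussian tails, so the tail condition holds with some $K=K(M)$. Its two-dimensional density is at least $1/(4\pi e)$ on the unit disc, so we may take $R=1$ and $U'=4\pi e$. By Chebyshev's inequality, $\mathrm{err}(\beta_0)=\mathbb P(z_1<-r/2)\le4/M$. For large $M$ this is below $R^2/(72C_\ell U')$.

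By Bayes' rule, $\mathbb P(S=S_-\mid z_1=r)\le5M^3e^{-M/2}$. Hence
$$\kappa_1=M\,\mathbb E[S^{-2}\mid z_1=r]\le\frac1M+10M^4e^{-M/2}.$$
Choose $M$ so large that $3/(2\kappa_1)\ge\alpha$, and apply Theorem 3.4(b). ∎

### C.2 Proof of Theorem 4.2

Define $\phi$ using the temperature $\sigma\vee1$. After rescaling the step size, normalized self-training follows (2) with $\rho=1$ and the fixed norm $w=1\vee\sigma^{-1}$. Part (a) follows from (1) and Proposition 5.7 with $W=w$ and $\vartheta=C\sqrt\varepsilon$.

For (b), take $\eta=c_2w^3$ and $B=\lceil C_2dw^3/\varepsilon\rceil$, with $c_2$ small and $C_2$ large. Run $T=\lceil C\log(1/(\gamma\varepsilon))\rceil$ steps. Since $B/w\ge d$, Chernoff bounds show that with probability at least $1-Te^{-cd}$ every batch satisfies
$$\sum_i\big(\phi(h_i)h_i+\phi(h_i)^2\big)\le CB/w,\qquad\#\{i:h_i\in[1/2,1]\}\ge cB/w .$$
By Lemma 5.1(1), we then have $c\,c_2\le\bar g\le\frac12\wedge\kappa_0$ and $d\nu^2\le Cc_2^2\varepsilon/C_2$. Assume also (5), and let $\vartheta=c\sqrt\varepsilon$.

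If $\theta\ge\vartheta$ and $\cos\theta\ge\gamma$, then $|\tilde g|+N\le CX\le Cc_2/\sqrt{C_2}$. For large $C_2$, (4) with $G(L)=L$ shows that $L$ increases by at least a positive constant. If $\theta<\vartheta$, then $\theta^+\le\theta+|\psi|+\|\xi\|\le3\vartheta$. So the angle falls to at most $3\vartheta$ within $T$ steps and stays there. The claim follows from (1). ∎
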